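# Boundary Repulsion Inverts Multiclass Linear Models with a Dimension-Free Number of Label Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-only model inversion searches for a point deep inside a target class using predicted labels alone. Kahla, Chen, Just and Jia justified their boundary-repulsion attack, BREP-MI, by a theorem for linear models: one expected update approaches the gradient direction as the sampling radius grows, with an error quadratic in the dimension. We replace this theorem by a guarantee for the whole attack. For a linear model with $k+1$ classes, we first show that the expected update points toward every sufficiently deep point of the class. We then prove that BREP-MI, with suitable hyperparameters, reaches any fixed fraction of the depth of such a point with a number of queries that does not depend on the dimension. On well-conditioned instances, $Q$ queries give the fraction $(1-o(1))\sqrt{\log Q/\log k}$ whenever $\log\log k\ll\log Q\ll\log k$. We prove that no label-only attack does better, even in the leading constant.

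## 1. Introduction

A classifier trained on private data can reveal what its classes look like. Model inversion (MI) attacks exploit this by constructing a representative input for a chosen class [1]. The most restricted attacker sees only predicted labels. For this setting, Kahla et al. [2] proposed BREP-MI. It queries a sphere around the current point, moves away from the samples that miss the target class, and enlarges the sphere once no sample misses.

The main theorem of [2] concerns linear models. With $M$ the margin of the target class, $\widehat M$ the update direction, $R$ the sampling radius and $d$ the dimension, it states that

$$
\cos\angle\big(\mathbb E\widehat M(z,R),\nabla M(z)\big)\ \ge\ 1-O\!\left(\frac{M(z)^2(d-1)^2}{R^2\|\nabla M(z)\|^2}\right).\tag{1}
$$

We have absorbed their scale factor $\delta$ into $R$. This result leaves three gaps. It is informative only when $R$ is at least of order $d$ times the distance to the boundary, where about half of the samples already miss. Its proof treats $M$ as affine, which is valid for two classes, and the conclusion can fail for three. Finally, it describes the mean of one update and says nothing about the output of a finite run.

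The last gap appears costly to close, because estimating even one normal direction takes a number of binary queries proportional to $d$ [5, 6]. Our main observation is that the attack never needs an accurate direction. Its sampling noise is large in Euclidean norm, but the class boundary sees the noise only through $k$ inner products. Keeping all of these small costs a power of $\log k$ and nothing in $d$.

We make three contributions. **(1)** We prove an alignment theorem for linear models with any number of classes. The error relative to the nearest boundary normal decays exponentially in $d$, and the expected update also aligns with the direction to every sufficiently deep point (Theorem 1). **(2)** We prove that the full attack finds a deep point with a query budget independent of $d$ (Theorem 2). **(3)** We prove a matching lower bound for all adaptive, randomized label-only attacks (Theorem 3 and Corollary 4).

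## 2. Related Work

**Model Inversion Attacks.** The attack analyzed here is due to [2], the closest earlier work. We change only its hyperparameters. A later label-only attack trains surrogate models and inverts those [7]. We are not aware of an earlier guarantee on the output of BREP-MI.

**Hard-Label Gradient Estimation.** The proof of (1) adapts the analysis of HopSkipJump [3]. Zhang et al. [4] improved its constant and added a concentration bound. Both analyses assume a smooth margin, work at or near the boundary, and lose a factor $d^2$. In the comparison model, a normal direction costs $\Theta(d\log(1/\varepsilon))$ queries at accuracy $\varepsilon$ [5], and the descent method of Scheinberg and Xiong [6] pays a cost linear in $d$ at each step.

**Convex Bodies Given by Oracles.** Linear optimization over a general convex body takes $\widetilde\Theta(d^2)$ membership queries [8, 9]. Polynomial-time oracle algorithms can approximate the inradius only within a factor of order $\sqrt{d/\log d}$ [10]. Our bounds are governed by the number of faces instead of the dimension. The lower bound follows [10] in hiding a cap that few queries cannot find.

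**Borrowed Techniques.** The identity between spherical sampling and the gradient of a ball average is used in [11]. Lemma 6 localizes Nazarov's argument for the Gaussian perimeter of convex sets [12]. We compare iterates with earlier iterates as in [13], and follow an auxiliary sequence as in perturbed iterate analysis [14]. The principle that isotropic noise matters only through a few linear forms appears in private learning of linear predictors [15].

## 3. Threat Model

**Attack goal.** Let $K\subset\mathbb R^d$, $d\ge2$, be the region assigned to the target class $c^*$. The attacker wants a point of $K$ with large *depth*, meaning distance to the boundary of $K$. This is the quantity that BREP-MI is designed to increase.

**Model knowledge.** A query at any $z\in\mathbb R^d$ returns the predicted label, with ties broken by a fixed rule. Our upper bound uses only whether that label is $c^*$. Our lower bound allows the attacker to use the full label.

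**Target models.** As in the proof of (1), a model is *linear* if its scores $f_c(z)$ are affine in the search variable $z$. We assume that $K$ is neither empty nor all of $\mathbb R^d$.

**Task knowledge.** The attacker starts from a point $z_0\in K$ and knows a lower bound on its depth. The attacker also knows upper bounds on the number of classes and on the two ratios $\Delta$ and $r/r_0$ in Theorem 2.

## 4. Algorithm Design

### 4.1 Problem Formulation

Let $M(z)=f_{c^*}(z)-\max_{c\ne c^*}f_c(z)$ and $K=\{M>0\}$. For a linear model,

$$
K=\{z:\rho_j(z)>0\text{ for }j=1,\dots,k\},
$$

where the $\rho_j$ are distinct affine functions with unit gradients $n_j$, and $k$ is at most the number of rival classes. The depth of $z$ is $\rho(z)=\min_j\rho_j(z)$. The $j$-th face is $F_j=\overline K\cap\{\rho_j=0\}$.

Let $B$ be the closed ball of radius $R$ around $z$, and let $u$ be uniform on the unit sphere. Write $\omega_d$ for the volume of the unit ball and $c_d=\omega_{d-1}/(d\omega_d)$. Define

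$$
p(z,R)=\mathbb P(z+Ru\notin K),\qquad
q(z,R)=\frac{\operatorname{vol}_d(B\setminus K)}{\omega_dR^d},\qquad
b_j=\frac{\operatorname{vol}_{d-1}(F_j\cap B)}{\omega_{d-1}R^{d-1}}.
$$

Logarithms are natural unless a base is shown.

### 4.2 BREP-MI Algorithm

Each iteration of the attack of [2] draws independent uniform unit vectors $u^{(1)},\dots,u^{(N)}$ and computes

$$
\widehat M(z,R)=-\frac1N\sum_{n=1}^N\mathbf 1\big[z+Ru^{(n)}\notin K\big]\,u^{(n)}.
$$

If no sample misses $K$, the iteration is a *pass*: the point $z$ is recorded and $R$ is multiplied by $\gamma$. Otherwise $z$ moves to $z+\alpha\widehat M(z,R)$, unless one more query shows that this point lies outside $K$.

We start from $(z_0,R_0)$, stop after $T$ iterations, and output the last recorded point $z_{\rm out}$. This takes at most $(N+1)T$ queries.

### 4.3 Attack Justification

Our first result replaces (1).

**Theorem 1.** *Consider a linear model, a point $z\in K$ and a radius $R>0$. Let $\mu=\mathbb E\widehat M(z,R)$ and $p=p(z,R)$, and number the faces so that $\rho_1(z)=\rho(z)$.*

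*(a) We have $\mu=c_d\sum_jb_jn_j$.*

*(b) If $R>\rho(z)$ and*
$$
\chi:=\sum_{j\ge2}\exp\!\Big(-\frac{(d-1)(\rho_j(z)^2-\rho_1(z)^2)}{2R^2}\Big)<\frac12,
$$
*then $\cos\angle(\mu,n_1)\ge1-4\chi^2$.*

*(c) Suppose $0<p<1$, and put*
$$
\bar\rho=R\sqrt{\frac{2}{d-1}\log\frac{k}{2\min(p,1-p)}}.
$$
*Then every point $y$ with $\rho(y)>\bar\rho$ satisfies*
$$
\cos\angle(\mu,\,y-z)\ \ge\ \frac{\rho(y)-\bar\rho}{\|y-z\|}.
$$

Appendix A contains the proof. Part (a) is an application of the divergence theorem. With two classes, $\chi=0$ and $n_1$ is the direction of $\nabla M(z)$. The cosine in (1) is then exactly $1$ for every $R>\rho(z)$, as symmetry also shows.

With more classes, $\nabla M(z)$ is the wrong reference direction. Take $z=0$ and $M(x)=\min(1+x_1,\,2+x_2)$. As $R\to\infty$, both $b_j$ tend to $1/2$, so the cosine in (1) tends to $1/\sqrt2$. For $M(x)=\min\big((2+x_1)/4,\,1-x_1\big)$, part (a) gives cosine $-1$ for every $R>1$. Part (c) describes what the update does when several faces compete: it moves toward the deep part of the class. This holds even for radii about $\sqrt{d/\log k}$ times the depth being sought.

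Our main result turns alignment in expectation into a guarantee for a finite run.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Consider a linear model whose target class has at most $k$ faces. Suppose that $\rho(z_0)\ge r_0>0$, and that some point $z^\circ$ satisfies*
$$
\rho(z^\circ)\ge r\ge r_0,\qquad\|z^\circ-z_0\|\le\Delta r,
$$
*where $\Delta\ge1$ is an integer. Let $N$ and $\ell$ be positive integers with*
$$
\ell\ge C_0\log(2kN\Delta r/r_0),\qquad N\ge\ell^4.
$$
*If $d<\ell^2$, append coordinates that the model ignores until $d=\ell^2$. Run BREP-MI with*
$$
R_0=\frac{r_0}{\sqrt{1-(100kN)^{-2/(d-1)}}},\quad
\gamma=e^{1/\ell^2},\quad
\alpha=\frac{NR}{\Delta^2\ell^{10}},\quad
T=\Delta^4\ell^{13}.
$$
*The attack makes at most $(N+1)\Delta^4\ell^{13}$ queries, and with probability at least $0.9$,*
$$
\rho(z_{\rm out})\ \ge\ r\sqrt{\frac{\log(N/\ell^3)}{\log(kN)}}.
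$$

Appendix B contains the proof. Neither the budget nor the depth guarantee involves $d$. The point $z^\circ$ need not be known to the attacker, and $K$ need not be bounded.

## 5. Evaluation

Our evaluation is theoretical and addresses two questions. (1) What depth does a given budget buy? (2) Could another attack buy more?

### 5.1 Setup

Call an instance *well conditioned* if $\rho(z_0)\ge1/\sqrt{\log k}$ and some point of depth at least $1$ lies within distance $1$ of $z_0$. Let $D(k,Q)$ be the supremum of the depths that a $Q$-query attack can guarantee, with probability at least $1/2$, on all well-conditioned linear instances with at most $k+1$ classes, in every dimension.

### 5.2 Results

**Limited Query Budget.** Taking $N=\ell^4$ in Theorem 2 gives depth at least $r/\sqrt{4+\log k}$ with
$$
O\big(\Delta^4\log^{17}(2k\Delta r/r_0)\big)
$$
queries. For $0<\varepsilon\le1/2$, taking $N=\lceil(k\ell^3)^{1/\varepsilon}\rceil$ gives depth at least $\sqrt{1-\varepsilon}\,r$. For fixed $\varepsilon$, this costs $k^{1/\varepsilon}\Delta^4$ queries times a power of $\log(2k\Delta r/r_0)$.

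**Comparison with Arbitrary Attacks.** The loss of depth at small budgets is unavoidable.

**Theorem 3.** *Let $k$ exceed an absolute constant, and let $d\ge4\log^3k$ and $1\le Q\le\sqrt k$. For every adaptive randomized attack with $Q$ label queries, there is a well-conditioned linear instance in $\mathbb R^d$ with $k+1$ classes on which, with probability at least $0.9$,*
$$
\rho(z_{\rm out})\ \le\ \frac{\sqrt{\log Q}+6}{\sqrt{\log\big(k/(Q\log^3k)\big)}}.
$$

Appendix C contains the proof.

**Corollary 4.** *For large $k$ and $\log^{20}k\le Q\le\sqrt k$, we have $D(k,Q)=\Theta\big(\sqrt{\log Q/\log k}\big)$. If $\log Q/\log\log k\to\infty$ and $\log Q/\log k\to0$, then*
$$
D(k,Q)=(1+o(1))\sqrt{\frac{\log Q}{\log k}}.
$$
*BREP-MI attains both bounds.*

*Proof.* Theorem 3 gives the upper bounds on $D$. For the lower bounds, apply Theorem 2 with $r=\Delta=1$, $r_0=1/\sqrt{\log k}$, $\ell=\lceil2C_0\log k\rceil$ and $N=\lfloor Q/\ell^{13}\rfloor-1$. For large $k$ its hypotheses hold, and
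$$
\log(N/\ell^3)=\log Q-16\log\log k-O(1),\qquad\log(kN)\le\log k+\log Q.\qquad\square
$$

## 6. Conclusion

On linear models, boundary repulsion reaches deep points at a query cost that is independent of the dimension. In the range of Corollary 4, it also achieves the best possible depth for its budget. Hiding confidence scores and having a high-dimensional input therefore do not prevent this form of inversion.

The guarantee concerns depth, and does not place the output close to $z^\circ$ or to a training example. We have not optimized the powers of $\Delta$ and $\ell$, and we do not treat curved boundaries.

# Appendix

## A. Bounding the Expected Update

### A.1 Preliminaries

We use the standard estimates
$$
\frac1{\sqrt{2\pi d}}\le c_d=\mathbb E(u_1)_+\le\frac1{2\sqrt d},\qquad
\mathbb Ee^{\lambda u_1}\le e^{\lambda^2/(2d)}.\tag{2}
$$
We also use the following isoperimetric inequality [16]. If a set of finite perimeter in the unit ball has a trace covering a fraction $a$ of the unit sphere, then its perimeter inside the open ball is at least $2\omega_{d-1}\min(a,1-a)$.

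For $L\ge0$, define $\tau(L)=\sqrt{1-e^{-2L/(d-1)}}$, so that $(1-\tau(L)^2)^{(d-1)/2}=e^{-L}$. Both $\tau$ and $\tau^2$ are increasing and concave, and
$$
\frac{2L}{d+2L}\le\tau(L)^2\le\frac{2L}{d-1}\le\frac{4L}d.\tag{3}
$$

**Lemma 5.** *Let $z\in K$ and $a_j=(1-\rho_j(z)^2/R^2)_+^{(d-1)/2}$. Then:*

*(i) $\mu=c_d\sum_jb_jn_j$ and $p-q=\frac{c_d}R\sum_jb_j\rho_j(z)\ge0$.*

*(ii) $b_j\le a_j$, $\ q\le\sum_ja_j$, and $b_1\ge a_1-\sum_{j\ge2}a_j$.*

*(iii) $\nabla_zq=-\frac dR\mu$ and $R\,\partial_Rq=d(p-q)$. The function $1-q(\cdot,R)$ is log-concave.*

*Proof.* (i) Since $\mathbb Eu=0$, we have $\mu=\mathbb E\big[u\,\mathbf 1[z+Ru\in K]\big]$. The outer normal of the convex body $\overline K\cap B$ is $u$ on the sphere and $-n_j$ on $F_j$. Its integral over the boundary vanishes, which gives the first identity. The divergence theorem for the field $x-z$ gives
$$
d\omega_dR^d(1-q)=d\omega_dR^d(1-p)+\omega_{d-1}R^{d-1}\sum_jb_j\rho_j(z),
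$$
which is the second.

(ii) The disc $B\cap\{\rho_j=0\}$ has normalized area $a_j$, so $b_j\le a_j$. Let $E$ be a nonempty closed convex subset of $B\cap\{\rho_j\le0\}$, and let $x'$ be its point nearest to $z$. For $x\in E$,
$$
\|x-x'\|^2\le\|x-z\|^2-\|x'-z\|^2\le R^2-\rho_j(z)^2.
$$
Taking $E=B\cap\{\rho_j\le0\}$ shows that this set fills at most a fraction $a_j$ of $B$. Taking $E=B\cap\{\rho_1=0,\ \rho_j\le0\}$ shows that constraint $j$ removes normalized area at most $a_j$ from the first disc. Summing over $j$ gives both claims.

(iii) Spheres meet hyperplanes in null sets, so $p$ and $\mu$ are continuous in $(z,R)$. The function $1-q$ is the convolution of $\mathbf 1_K$ with the uniform density on a ball. Differentiating that density gives the first identity, as in [11]. The second follows from $R^dq(z,R)=\int_0^Rd\,s^{d-1}p(z,s)\,\mathrm ds$. Convolutions of log-concave functions are log-concave [17]. $\square$

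Part (ii) has two consequences:
$$
b_j>0\ \Rightarrow\ \rho_j(z)\le R\,\tau\big(\log(1/b_j)\big),\qquad
\rho(z)\ge R\,\tau(L)\ \Rightarrow\ q\le ke^{-L}.\tag{4}
$$

We also need a bound on spherical caps. Part (i) with one face gives $\mathbb E[u_1;u_1\ge s]=c_d(1-s^2)^{(d-1)/2}$ for $0<s<1$. Jensen's inequality and (2) give $\mathbb E[u_1\mid A]\le\sqrt{2\log(1/\mathbb P(A))/d}$ for any event $A$ of positive probability. Since $x\sqrt{\log(1/x)}$ increases on $(0,1/2]$,
$$
\mathbb P(u_1\ge s)\le a\le\tfrac12\quad\Rightarrow\quad(1-s^2)^{(d-1)/2}\le4a\sqrt{\log(1/a)}.\tag{5}
$$

### A.2 Proof of Theorem 1

Part (a) is Lemma 5(i).

For (b), we have
$$
\frac{a_j}{a_1}=\Big(1-\frac{\rho_j(z)^2-\rho_1(z)^2}{R^2-\rho_1(z)^2}\Big)_+^{(d-1)/2},
$$
so $\sum_{j\ge2}a_j\le\chi a_1$. Lemma 5 gives $b_1\ge a_1/2$ and $\|\mu/c_d-b_1n_1\|\le\chi a_1\le2\chi b_1$. The angle between $\mu$ and $n_1$ is therefore at most $\arcsin(2\chi)$, and its cosine is at least $1-4\chi^2$.

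For (c), put $S=\sum_jb_j$. The isoperimetric inequality applied to $K\cap B$ gives $S\ge2\min(p,1-p)$. The function $\tau\circ\log$ is concave on $[1,\infty)$. Hence (4) and Jensen's inequality, with sums over $b_j>0$, give
$$
\sum_j\frac{b_j}S\rho_j(z)\le R\sum_j\frac{b_j}S\,\tau\Big(\log\frac1{b_j}\Big)\le R\,\tau\Big(\log\frac kS\Big)\le\bar\rho.
$$
It follows that
$$
\langle\mu,y-z\rangle=c_d\sum_jb_j\big(\rho_j(y)-\rho_j(z)\big)\ge c_dS\,(\rho(y)-\bar\rho)>0.
$$
Since $\|\mu\|\le c_dS$, the claim follows. $\square$

## B. Bounding the Query Budget

Below, $C$ denotes absolute constants that do not depend on $C_0$.

### B.1 A Local Perimeter Bound

The next lemma says that a ball lying mostly inside $K$ meets little of the boundary.

**Lemma 6.** *Let $z\in K$, $\ell\ge1$ and $d\ge12\ell$. Then*
$$
\sum_jb_j\le C\sqrt\ell\,q+ke^{-\ell},\qquad d(p-q)\le C\ell q+k\sqrt\ell\,e^{-\ell}.
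$$

*Proof.* Translate so that $z=0$. Call $j$ *large* if $b_j>e^{-\ell}$. For large $j$, (3) and (4) give $\rho_j(0)\le2R\sqrt{\ell/d}$. Put $H=R/\sqrt{d\ell}$, and for each large $j$ form the prism
$$
P_j=\{x-sn_j:\ x\in F_j\cap B,\ H/2\le s\le H\}.
$$
The point of $\overline K$ nearest to $x-sn_j$ is $x$. A point of a prism thus determines $x$ and $n_j$, and hence $j$. So the prisms are disjoint.

Let $\lambda=(1+3/d)^{-1}$. We claim that $\lambda P_j\subset B\setminus K$. First,
$$
\|x-sn_j\|^2=\|x\|^2+2s\rho_j(0)+s^2\le R^2(1+5/d)\le R^2/\lambda^2.
$$
Second, $3\rho_j(0)/d\le6\ell H/d\le H/2$, so
$$
\rho_j\big(\lambda(x-sn_j)\big)=\lambda\big(3\rho_j(0)/d-s\big)\le0.
$$
Comparing volumes and using $\lambda^d\ge e^{-3}$ gives
$$
e^{-3}\,\frac H2\,\omega_{d-1}R^{d-1}\sum_{j\text{ large}}b_j\le q\,\omega_dR^d.
$$
By (2), the large $b_j$ sum to at most $2e^3\sqrt{2\pi\ell}\,q$. The others sum to at most $ke^{-\ell}$. This proves the first bound.

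For the second, Lemma 5(i) and (2)–(4) give
$$
d(p-q)\le\sum_{b_j>0}b_j\sqrt{\log(1/b_j)}\le\sqrt\ell\sum_{j\text{ large}}b_j+k\sqrt\ell\,e^{-\ell}.\qquad\square
$$

### B.2 Proof of Theorem 2

Appending ignored coordinates changes no depths, so we assume $d\ge\ell^2$. Put
$$
L=\log(100kN),\qquad h=\Delta^{-2}\ell^{-10},\qquad R^\circ=r/\tau(L).
$$
Then $R_0=r_0/\tau(L)$ and $\alpha=hNR$. By choosing $C_0$ large, we may assume that $\ell$ exceeds any fixed constant and that
$$
L\le\ell,\qquad\log(r/r_0)<\ell,\qquad kN\sqrt\ell\,e^{-\ell}\le1,\qquad T+1\le e^{\ell/2}.
$$

**Step 1: rescaling.** For a pair $(z,R)$, set
$$
\sigma=R/\sqrt d,\qquad\varphi=Nq,\qquad g=N\sqrt d\,\mu.
$$
Call the pair *safe* if $\varphi\le5\ell$. A safe pair has $q<1/2$, which forces $z\in K$. At a safe pair, Lemmas 5 and 6 give the following facts.

* **(P1)** The vector $g$ equals $-\sigma\nabla_z\varphi$. It is a nonnegative combination of the $n_j$ with total weight at most $W:=C\ell^{3/2}$.
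* **(P2)** We have $\varphi\le Np\le\varphi+(C\ell\varphi+1)/d\le2\varphi+0.1$.
* **(P3)** If $\varphi(z,R)\le\ell$, then $\varphi(z,\gamma R)\le2\ell$. Indeed, $R\,\partial_R\varphi\le C\ell\varphi+1$ at every radius, and $\log\gamma=\ell^{-2}$.
* **(P4)** If $(y,R)$ is also safe, then for some $\vartheta\in[1/2,2]$,
$$
\langle g,y-z\rangle/\sigma\ge\vartheta\,\big(\varphi(z,R)-\varphi(y,R)\big).
$$

To verify (P4), let $V=1-q(\cdot,R)$. Log-concavity gives
$$
\langle\nabla V(z),y-z\rangle\ge V(z)\log\frac{V(y)}{V(z)}\ge\frac{V(z)}{V(y)}\big(V(y)-V(z)\big).
$$
Now multiply by $N$ and take $\vartheta=V(z)/V(y)$.

We analyze the process $(z_t,R_t)_{0\le t\le T}$ in which no move is rejected. Thus $z_{t+1}=z_t+hNR_t\widehat M_t$ at every iteration, including passes, where $\widehat M_t=0$. Step 4 shows that this process stays in $K$ on a good event, and so agrees there with BREP-MI. A subscript $t$ denotes evaluation at $(z_t,R_t)$.

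**Step 2: the good event.** Define the martingale
$$
Z_t=\sum_{i<t}\mathbf 1[Np_i\le9\ell]\;N(\widehat M_i-\mu_i).
$$
Call iteration $t$ *quiet* if $Np_t\le1/2$. We claim that the following hold together with probability at least $0.9$.

* **(E1)** Every pass has $Np_t\le\ell$.
* **(E2)** Among the iterations preceded by fewer than $\ell^3$ passes, at most $100\ell^3$ are quiet.
* **(E3)** For all $j$ and all $t\le T$, we have $|\langle n_j,Z_t\rangle|\le C\ell^{3/2}\sqrt{T/d}$.

Given the past, iteration $t$ passes with probability $(1-p_t)^N$. So (E1) fails with probability at most $Te^{-\ell}$. A quiet iteration passes with conditional probability at least $1/2$, and the iterations in (E2) contain at most $\ell^3$ passes. Their expected number of quiet iterations is therefore at most $2\ell^3$. By Markov's inequality, (E2) fails with probability at most $0.02$.

For (E3), consider one sample $Y=-\langle n_j,u\rangle\mathbf 1[z+Ru\notin K]$ at a pair with $p\le9\ell/N$. For $|\lambda|\le\sqrt{d/\ell}$, Hölder's inequality gives
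$$
\log\mathbb Ee^{\lambda(Y-\mathbb EY)}
\le\lambda^2\,\mathbb E\big[Y^2e^{|\lambda Y|}\big]
\le\lambda^2p^{1-1/\ell}\,\|u_1^2\|_{2\ell}\,\big\|e^{|\lambda u_1|}\big\|_{2\ell}
\le\frac{C\lambda^2\ell^2}{Nd}.
$$
Here $p^{1-1/\ell}\le9e\ell/N$ because $N\le e^\ell$. By (2), the two moment norms are at most $C\ell/d$ and $C$.

There are $NT$ samples in all. For $\lambda=\pm\sqrt{d/(T\ell)}$, successive conditioning yields $\mathbb Ee^{\lambda\langle n_j,Z_T\rangle}\le e^{C\ell}$. Doob's maximal inequality and a union bound show that (E3), with a suitable constant, fails with probability at most $2ke^{-\ell}$.

The three failure probabilities sum to less than $0.1$. From now on we assume (E1)–(E3).

**Step 3: an auxiliary sequence.** Let $\tilde z_0=z_0$ and
$$
\tilde z_{t+1}=\tilde z_t+hNR_t\mu_t=\tilde z_t+h\sigma_tg_t.
$$
The vector $g_t$ is still evaluated at the true iterate. Suppose that $\varphi_i\le4\ell$ for all $i<t$. By (P2), all indicators in $Z_t$ equal $1$, so
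$$
z_t-\tilde z_t=h\sum_{i<t}R_i(Z_{i+1}-Z_i).
$$
The radii are nondecreasing. Summation by parts and (E3) give
$$
\max_j|\langle n_j,z_t-\tilde z_t\rangle|\le Ch\ell^{3/2}\sqrt T\,\sigma_t=\nu\sigma_t,\qquad\nu:=C\ell^{-2}.\tag{6}
$$
We never need a Euclidean bound on $z_t-\tilde z_t$, and this is why $d$ drops out. Since $\ell$ is large,
$$
hW^2+4\nu W\le0.01.\tag{7}
$$

**Step 4: the iterates stay safe.** We prove by induction that $\varphi_t\le4\ell$ for all $t\le T$. By (4), $\varphi_0\le Nke^{-L}=0.01$. If iteration $t-1$ is a pass, then (E1), (P2) and (P3) give $\varphi_t\le2\ell$.

Otherwise, let $t_0<t$ be the first time at which the radius equals $R_t$, and write $\sigma=\sigma_t$. The two cases just treated give $\varphi_{t_0}\le2\ell$.

We first check that $(z_t,R_t)$ is safe. By (6) and (P1),
$$
|\langle n_j,z_t-z_{t-1}\rangle|\le(hW+2\nu)\sigma\quad\text{for all }j.
$$
Parametrize the segment from $z_{t-1}$ to $z_t$ by $[0,1]$. As long as $\varphi\le5\ell$, its derivative along the segment is at most $W(hW+2\nu)\le0.01$. It starts at a value of at most $4\ell$, so it never reaches $5\ell$.

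Call $s\in[t_0,t]$ *low* if $\varphi_s\le\varphi_i$ for all $i\in[s,t]$. For a low index $s$, put $m=t-s+1$. By (P4), (P1), (6) and (7),
$$
\begin{aligned}
\sum_{i=s}^t(\varphi_i-\varphi_s)
&\le\frac2\sigma\sum_{i=s}^t\langle g_i,z_s-z_i\rangle\\
&\le-2h\sum_{s\le i'<i\le t}\langle g_i,g_{i'}\rangle+4m\nu W\\
&\le h\sum_{i=s}^t\|g_i\|^2+4m\nu W\ \le\ 0.01\,m.
\end{aligned}
$$
The third line uses $\|\sum_ig_i\|^2\ge0$.

If $m\ge2$, let $s'$ minimize $\varphi_i$ over the last $\lfloor m/2\rfloor\ge m/3$ indices of $[s,t]$. Then $s'$ is low. All terms on the left above are nonnegative, so $\varphi_{s'}\le\varphi_s+0.03$. Start from a minimizer of $\varphi_i$ on $[t_0,t]$ and repeat this step. We reach $t$ after at most $\log_2(T+1)\le\ell$ repetitions. Hence $\varphi_t\le2\ell+0.03\ell$, which completes the induction.

**Step 5: the radius exceeds $R^\circ$.** Suppose instead that $R_T\le R^\circ$. Then the number of passes is at most $\ell^2\log(r/r_0)<\ell^3$. Define
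$$
y_t=z_0+\frac{R_t}{R^\circ}(z^\circ-z_0),\qquad
x_t=\frac{\tilde z_t-z_0}{\sigma_t},\qquad
w=\frac{y_t-z_0}{\sigma_t}.
$$
The vector $w=\sqrt d\,\tau(L)(z^\circ-z_0)/r$ does not depend on $t$, and (3) gives $\|w\|^2\le4\ell\Delta^2$.

Concavity of $\rho$ gives $\rho(y_t)\ge R_t\tau(L)$. By (4), $\varphi(y_t,R_t)\le0.01$. Then (P4), (P1) and (6) yield
$$
\langle g_t,w-x_t\rangle\ge\varphi_t/2-0.02-\nu W.
$$
Together with (7), this gives
$$
\|x_t+hg_t-w\|^2\le\|x_t-w\|^2-h(\varphi_t-0.05).
$$
We have $x_{t+1}=x_t+hg_t$, except that at a pass this vector is divided by $\gamma$. By convexity, every $x$ satisfies
$$
\|x/\gamma-w\|^2\le\gamma^{-1}\|x-w\|^2+(1-\gamma^{-1})\|w\|^2\le\|x-w\|^2+\ell^{-2}\|w\|^2.
$$
Summing over $t<T$, with $x_0=0$ and fewer than $\ell^3$ passes, we obtain
$$
\sum_{t<T}(\varphi_t-0.05)\le\frac{(1+\ell)\|w\|^2}h\le\frac{8T}\ell.
$$
On the other hand, (P2) shows that every iteration that is not quiet has $\varphi_t>0.2$. By (E2), the same sum is at least $0.15T-20\ell^3$. Since $T\ge\ell^{13}$ and $\ell$ is large, this is a contradiction.

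**Step 6: the depth of the output.** By Step 5, a pass occurs, and the last one has radius $R>R^\circ/\gamma$. By Step 4 and (E1), $z_{\rm out}\in K$ and $p(z_{\rm out},R)\le\ell/N$.

Put $s=\rho(z_{\rm out})/R$ and $L'=\log(N/\ell^2)$. If $s<1$, the nearest face gives $\mathbb P(u_1\ge s)\le\ell/N$. By (5),
$$
(1-s^2)^{(d-1)/2}\le4\ell^{3/2}/N\le e^{-L'}.
$$
Thus $s\ge\tau(L')$, and this is also true if $s\ge1$. Since $\tau^2$ is concave and vanishes at $0$,
$$
\frac{\rho(z_{\rm out})^2}{r^2}\ge\frac{\tau(L')^2}{\gamma^2\tau(L)^2}\ge\frac{L'}{\gamma^2L}\ge\frac{L'-1}L\ge\frac{L'-1-\log100}{L-\log100}\ge\frac{\log(N/\ell^3)}{\log(kN)}.\qquad\square
$$

## C. Bounding the Depth Reached by Any Attack

We prove Theorem 3. The construction uses $k-1$ faces to confine all useful queries to a ball. The last face is placed where queries in that ball are unlikely to reach it.

**Construction.** Put
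$$
\zeta=\frac1{\log k},\quad
\Lambda=\log\frac k{Q\log^3k},\quad
\theta=\tau(\Lambda),\quad
s=\frac{1+\zeta}{\theta\sqrt d},\quad
\beta=s\sqrt{2\log(100Q)}.
$$
For large $k$, we have $1\le\Lambda\le\log k$ and $2\Lambda/d\le\zeta$. By (3),
$$
\frac1{2\sqrt\Lambda}\le s\le\frac{1+2\zeta}{\sqrt{2\Lambda}}.\tag{8}
$$
Draw independent uniform unit vectors $n_1,\dots,n_k$, and set
$$
\rho_j(x)=1+\zeta+\langle n_j,x\rangle\quad(j<k),\qquad\rho_k(x)=\beta+\langle n_k,x\rangle.
$$
The *reduced model* has scores $f_{c^*}=0$ and $f_j=-\rho_j$ for $j<k$. The *full model* adds a class with score $f_k=-\eta\rho_k$, where $\eta>0$ is chosen below.

Take $z_0=0$. By (8), its depth in the full model is at least $1/\sqrt{\log k}$. The point $n_k$ has depth at least $1$ unless $\langle n_j,n_k\rangle<-\zeta$ for some $j<k$. By (2), this has probability at most $ke^{-d\zeta^2/2}\le1/k$. So the full model is well conditioned with probability at least $1-1/k$.

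**Useful queries have small norm.** Let $a=Q\log^2k/k$. If $\mathbb P(u_1\ge\theta)\le a$, then (5) gives
$$
e^{-\Lambda}\le4a\sqrt{\log k}=4e^{-\Lambda}/\sqrt{\log k},
$$
which is false for large $k$. Hence $\mathbb P(u_1\ge\theta)>a$.

Let $P=\{x:\rho_j(x)\ge0\text{ for all }j<k\}$. A fixed point of norm greater than $s\sqrt d$ lies in $P$ with probability at most
$$
(1-a)^{k-1}\le e^{-Q(\log k)^2/2}.
$$
Fix the random seed of the attack. Its decision tree over the $k$ labels of the reduced model contains at most $k^{Q+1}$ query and output points, none of which depends on the normals. By a union bound, with probability at least $0.99$, every such point that lies in $P$ has norm at most $s\sqrt d$.

**The last class stays hidden.** Run the attack on the reduced model. This run is independent of $n_k$. For $\|x\|\le s\sqrt d$ and $v>0$, (2) gives
$$
\mathbb P\big(\pm\langle n_k,x\rangle\ge v\big)\le e^{-v^2/(2s^2)}.
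$$
Outside a further event of probability at most $0.01+e^{-8}$, two things therefore hold. Every query in $P$ has $\rho_k>0$. The output either lies outside $P$ or has $\rho_k\le\beta+4s$.

At the queries in $P$, we have $f_k<0=f_{c^*}$, so the added class does not change the label. At a query outside $P$, some $f_j$ with $j<k$ is positive, so the added class does not change the label once $\eta$ is small enough. There are finitely many queries. We can thus fix a deterministic $\eta>0$ that is small enough for all of them with probability at least $0.99$.

On these events, the attack has the same run on the full model. By (8), for large $k$,
$$
\rho(z_{\rm out})\le\beta+4s\le\frac{(1+2\zeta)(\sqrt{\log Q}+5)}{\sqrt\Lambda}\le\frac{\sqrt{\log Q}+6}{\sqrt\Lambda}.
$$
With probability greater than $0.9$ over the normals and the seed, the instance is well conditioned and this bound holds. Hence some fixed well-conditioned instance satisfies the bound with probability at least $0.9$ over the seed. $\square$
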